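# Global Exponential Stability of the Chemical Langevin Extended Kalman Filter under a Vertex Cover Condition on the Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chemical Langevin Equation (CLE) gives the Extended Kalman Filter (EKF) a process noise covariance that needs no tuning. This covariance depends on the estimate, is unbounded, and can be singular. We give structural conditions under which the continuous-discrete filter nevertheless finds the true state from any initial guess. The signal is the exact jump process, at volume $N$, of a dissipative network of first-order, saturating and finite-pool binding reactions. Suppose that the propensities are affine in the unmeasured species, that the unmeasured subsystem is contracting, and that the measured species are degraded and cannot be switched off. For fast sampling and a sufficiently small measurement covariance in the filter, the mean-square error then decays exponentially to $O(1/N)$. If the measured species have basal production, any measurement covariance is allowed once sampling is fast enough. The network may be multistable or oscillatory. For mass-action kinetics, the affinity condition says that the measured species form a vertex cover of the bimolecular reactant pairs. This is also necessary for a guarantee covering all such networks with given pairs. For contracting networks of the same class, we prove mean-square exponential boundedness for every choice of sensors and every sampling interval.

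## I. INTRODUCTION

Only a few species of a biomolecular circuit can usually be measured, and the others must be inferred from a Chemical Reaction Network (CRN) model. The EKF is a common tool for this task. Its process noise covariance can be obtained by evaluating the diffusion matrix of the CLE [1] at the current estimate [2], [3], [4]. This choice creates a feedback loop. A wrong estimate changes the covariance, the covariance changes the gain, and the gain changes the estimate. An overestimate can make the gain very large, and an estimate at zero can switch it off.

Dash and Dey [5] asked whether this loop is stable. For a contracting discretized drift, with the true state in a compact set, they derive a bound on the sampling interval for mean-square exponential boundedness. Their argument treats the error as Gaussian and uses a constant that depends on the time horizon. Contraction also excludes switches and oscillators. Moreover, a bounded error need not be small: an estimate that stays at a wrong state has a bounded error.

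General EKF theory does not fill this gap. The results of Reif et al. [6] and Krener [7] require a small initial error. Del Moral et al. [8] treat contracting, fully observed systems. Karvonen et al. [9] go beyond that class, but need a uniformly bounded error covariance and contracting error dynamics. Global convergence is known for redesigned estimators. Examples are the high-gain EKF, with a specially scaled covariance [10], and Kalman-like observers for systems that are affine in the unmeasured state [11]. Observers designed for CRNs are given in [12] and [13], and [12] also exhibits divergence of the EKF. We know of no global convergence theorem for the EKF with CLE covariance on nonlinear networks.

The main contribution of this paper is such a theorem, for dissipative networks of first-order, saturating and finite-pool binding reactions. For mass-action kinetics its central hypothesis is that every bimolecular reaction has a measured reactant. It also needs a contracting unmeasured subsystem, measured species that are degraded and always produced, and fast sampling. Without basal production it needs a small measurement covariance as well. The proof uses no Gaussian approximation and assumes no bound on the state, the estimate or the covariance. We then show that one bimolecular reaction with no measured reactant can lock the filter onto a false state at all small sampling intervals. For contracting networks of this class, boundedness alone needs no sampling bound.

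The proof uses the least-squares view of filtering [14], recently applied to unstabilizable linear systems in [15]. The role of affinity in the unmeasured state is familiar from [11], and the counterexample adapts the non-monotone output of Krener and Duarte, described in [7]. The new step uses the growth of the CLE covariance. Because degradation noise grows with the estimate, removing a large error has a least-squares cost that is linear in its size, and this is enough to close the loop.

Section II describes the system and the filter. Section III states the results and proves stability. Section IV gives examples and the counterexample, and Section V concludes.

## II. SYSTEM DESCRIPTION AND DEFINITIONS

### A. Dynamics of the Biomolecular System

We write $|\cdot|$ for the Euclidean and spectral norms and $I_i$ for the $i$th unit vector.

Species $1,\dots,n_F$ are *free*: their concentrations are not bounded a priori. Species $n_F+1,\dots,n$ are *pooled*: they are forms of a conserved promoter, enzyme or ribosome. One form in each pool is eliminated through the conservation law. The state space is
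$$\mathcal S=\mathbb R_+^{n_F}\times\Delta,$$
where $\Delta$ is a product of simplices $\{x\ge0:\sum_l x_l\le \text{total}\}$ with positive totals. There may be no pools.

Reaction $j$ has propensity $a_j(x)$ and stoichiometric vector $V_j$, the $j$th column of $V$. Put
$$b(x)=\sum_j a_j(x)V_j,\qquad J(x)=\frac{\partial b}{\partial x}(x),\qquad \Gamma(x)=\sum_j a_j(x)V_jV_j^T .$$
Thus $\Gamma$ is the CLE diffusion matrix. Let $\varphi_t$ be the flow of $\dot x=b(x)$, let $\delta$ be the sampling interval, and put $f=\varphi_\delta$.

The true concentration $X(t)$ at volume $N\ge1$ is the Markov process that jumps by $V_j/N$ at rate $Na_j(X)$. Its initial state is deterministic and bounded uniformly in $N$. The measurements are
$$y_k=CX(k\delta)+v_k,\qquad \mathbb E|v_k|^4\le c_v/N^2. \tag{1}$$
The noise need not be Gaussian, centered or independent.

### B. State Estimation with EKF

**Algorithm 1 (EKF with CLE covariance).** Choose $\hat x_0\in\mathbb R^n$, $P_0\succeq0$ and $R\succ0$. For $k=0,1,\dots$:

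*Linearization.* Let $z_k$ be the point of $\mathcal S$ nearest to $\hat x_k$, and let $z(t)=\varphi_t(z_k)$. Let $\Phi(t,t')$ be the transition matrix of $\dot u=J(z(t))u$. Put $F_k=\Phi(\delta,0)$ and
$$Q_k=\int_0^\delta\Phi(\delta,t)\,\Gamma(z(t))\,\Phi(\delta,t)^Tdt+\delta\,|\hat x_k-z_k|\,I. \tag{2}$$

*Prediction.*
$$\hat x_{k+1}^-=f(z_k)+F_k(\hat x_k-z_k),\qquad P_{k+1}^-=F_kP_kF_k^T+Q_k .$$

*Correction.* With $K_{k+1}=P_{k+1}^-C^T(CP_{k+1}^-C^T+R)^{-1}$,
$$\hat x_{k+1}=\hat x_{k+1}^-+K_{k+1}(y_{k+1}-C\hat x_{k+1}^-),\qquad P_{k+1}=(I-K_{k+1}C)P_{k+1}^- .$$

When $\hat x_k\in\mathcal S$, this is the usual continuous-discrete filter of [2], [3]. The recursion in [5] is its first-order expansion in $\delta$. A correction can move the estimate outside $\mathcal S$, where propensities may be negative, so some convention is needed there. The terms containing $\hat x_k-z_k$ are our convention, and they vanish on $\mathcal S$.

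Covariances are scaled by $N$, so $R$ corresponds to a sensor with covariance $R/N$. We do not require $R$ to match the true noise in (1).

## III. STOCHASTIC STABILITY ANALYSIS

**Definition 1.** The filter is *globally exponentially stable* if there are $C_0,C_1>0$ and $\gamma\in(0,1)$, independent of $N$, $k$, $\hat x_0$ and $P_0$, such that
$$\mathbb E|X(k\delta)-\hat x_k|^2\le C_1\gamma^k\,(1+|\hat x_0|+|P_0|)^2+\frac{C_0}{N}. \tag{3}$$
It is *exponentially bounded* if (3) holds with $C_0$ in place of $C_0/N$.

The second property gives the bound studied in [5]. The first says that the error falls to the level of the noise.

For a norm $\|\cdot\|$, write $\partial\|u\|[w]=\lim_{t\downarrow0}(\|u+tw\|-\|u\|)/t$. This expression is sublinear in $w$. A family of matrices is *contracting* if, for some norm and some $\kappa>0$, every member $M$ satisfies $\partial\|u\|[Mu]\le-\kappa\|u\|$ for all $u$.

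**Assumption 1 (kinetics).** The propensities are $C^1$ and nonnegative on $\mathcal S$, and both the flow and the jump process remain in $\mathcal S$. Each reaction is of one of three types.

- (a) *First order:* $a_j=k_jx_i$ with $i$ free, and $V_j$ has no pooled component.
- (b) *Saturating:* $a_j$, $\nabla a_j$ and $x^T\nabla a_j$ are bounded on $\mathcal S$.
- (c) *Binding:* $a_j=k_jx_ix_l$ with $i$ free and $l$ pooled. Either $V_j=-I_i-I_l$, or $V_j=-I_i-I_l+I_{l'}$ with $l'>l$.

Type (b) includes constant inflows, Michaelis–Menten rates, Hill rates with exponent at least one, and all reactions whose reactants are pooled. In (c), the product is the eliminated form or a later form of the pool.

**Assumption 2 (dissipation).** Each free species $i$ has a degradation reaction with vector $-I_i$ and propensity $\mu_ix_i$, $\mu_i>0$. There are $c_0,c_1>0$ and a vector $\ell$, positive on the free species and zero on the pooled ones, with $\ell^Tb(x)\le c_0-c_1\ell^Tx$ on $\mathcal S$.

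**Assumption 3 (sensors).** The matrix $C$ selects some of the free species, $s=Cx$. The remaining species $h$ are called *hidden*.

- (a) The hidden blocks $J_{hh}(x)$, $x\in\mathcal S$, are contracting.
- (b) For every measured $i$ and every $t>0$, $\inf_{x\in\mathcal S}\varphi_t(x)_i>0$.

**Assumption 4 (cover).** Every propensity is affine in $h$ for fixed $s$.

Species $i$ has *basal production* if there is a reaction with vector $I_i$ and constant propensity $\nu_i>0$. Otherwise we put $\nu_i=0$.

The main result is the following.

**Theorem 1.** *Let Assumptions 1–4 hold and fix $\bar r>0$. There is $\delta_{\max}>0$, and for each $\delta\le\delta_{\max}$ there is $r(\delta)\in(0,\bar r]$, such that Algorithm 1 is globally exponentially stable whenever $|R|\le r(\delta)$. If every measured species has basal production, one can take $r(\delta)=\bar r$. These thresholds do not depend on $N$ or on any initial condition.*

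**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the matrices $J(x)$, $x\in\mathcal S$, be contracting. Then Algorithm 1 is exponentially bounded for every $\delta>0$, every $C$ and every $R\succ0$. If in addition $b$ is affine, it is globally exponentially stable.*

**Theorem 3.** *For each of the reactant complexes $A+B$ and $2A$, with $A,B$ hidden, there is a mass-action network with the following properties. This complex is its only nonlinear reactant complex. It satisfies Assumptions 1–3, is contracting, and has one measured species, which has basal production. For every $\bar r>0$, all sufficiently small $\delta$ and all $R\in(0,\bar r]$, there are initial conditions for which*
$$\liminf_{N\to\infty}\mathbb E|X(k\delta)-\hat x_k|^2\ge 9/64\qquad\text{for every }k .$$

These results give a rule for placing sensors. Take a graph on a finite set of species, with loops allowed, and a nonempty set $\mathcal M$ of its vertices. Consider mass-action networks on these species, and possibly further hidden ones, in which $\mathcal M$ is measured. Call such a network *admissible* if it satisfies Assumptions 1–3, its reactions are at most bimolecular, and each bimolecular reactant pair is an edge.

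**Corollary 1.** *The conclusion of Theorem 1 holds for every admissible network if and only if $\mathcal M$ is a vertex cover of the graph.*

Theorem 3 and Corollary 1 are proved in Section IV. We prove Theorems 1 and 2 in the following steps.

1. We bound the linearized flow uniformly on $\mathcal S$.
2. We replace the jump process by a bounded sequence with small disturbances.
3. We derive an energy inequality and bound the cost of removing an error.
4. We close the loop between error and covariance.
5. We prove Theorem 2.
6. We prove Theorem 1.

The constants in $c$, $\lesssim$ and $O(\cdot)$ never depend on $k$, $N$, the data, $\hat x_0$ or $P_0$. In Steps 1 and 3 they are also independent of $R$ and uniform for $\delta$ in a bounded interval.

### Step 1: The linearized flow

**Lemma 1.** *There is a norm $|\cdot|_\omega$ such that, for all $z\in\mathcal S$ and all $u$,*
$$\partial|u|_\omega[J(z)u]\le c|u|-|J(z)u|/c. \tag{4}$$
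*Along every solution $z(t)$ in $\mathcal S$, for $0\le t'\le t\le\delta$,*
$$|\Phi(t,t')|\lesssim1,\qquad |\Phi(t,0)z(0)-z(t)|\lesssim1. \tag{5}$$

*Proof.* In sums over binding reactions, $i$ and $l$ denote the reactants of reaction $j$. Assumption 1 gives
$$J(z)u=J_0(z)u+\sum_{\rm binding}k_jz_iu_lV_j,\qquad J_0\text{ bounded}, \tag{6}$$
$$b(z)-J(z)z=-\sum_{\rm binding}a_j(z)V_j+O(1). \tag{7}$$
Let $|u|_\omega=\sum_i\omega_i|u_i|$, with weight $1$ for free species and $\omega_l=2(n+1-l)$ for pooled species. For a binding reaction, $\partial|u|_\omega[u_lV_j]\le-|u_l|$. Hence
$$\partial|u|_\omega[J(z)u]\le c|u|-\sum_{\rm binding}k_jz_i|u_l|.$$
With (6) this gives (4), and (4) gives the bound on $\Phi$.

The bounded quantity $\sum_{\rm pooled}\omega_lz_l(t)$ has derivative at most $c-2\sum_{\rm binding}a_j(z(t))$. Therefore $\int_0^\delta\sum_{\rm binding}a_j\,dt\lesssim1$. Now apply (7) to
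$$z(t)-\Phi(t,0)z(0)=\int_0^t\Phi(t,t')\,\big(b(z)-J(z)z\big)(t')\,dt' .\qquad∎$$

Since $\mathcal S$ is convex, $\varphi_t$ is Lipschitz on $\mathcal S$, uniformly for $t\le\delta$.

### Step 2: Reduction to a bounded sequence

The set $\Omega_0=\{x\in\mathcal S:\ell^Tx\le c_0/c_1\}$ is compact, convex and forward invariant. For Theorem 2 put $\Omega=\Omega_0$. For Theorem 1, let $4s_*>0$ be the smallest infimum in Assumption 3(b) at $t=1$, and put
$$\Omega=\{x\in\Omega_0:x_i\ge4s_*\text{ for all measured }i\}.$$
In both cases $\varphi_1(\Omega_0)\subset\Omega$. Let $x_k$ be the point of $\Omega$ nearest to $X(k\delta)$, and define
$$w_k=x_{k+1}-f(x_k),\qquad \tilde v_k=y_k-Cx_k .$$
Note that $|w_k|\le\operatorname{diam}\Omega_0$.

**Lemma 2.** $\ \mathbb E\big(|X(k\delta)-x_k|^4+|w_k|^4+|\tilde v_k|^4\big)\le c\,(e^{-c_1k\delta}+N^{-2})$.

*Proof.* We combine a drift estimate, as in [16], with the argument of Kurtz [17]. Let $Y=(\ell^TX-c_0/c_1)_+$. Assumption 1 implies
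$$\sum_ja_j(x)(\ell^TV_j)^2\le c(1+\ell^Tx). \tag{8}$$
By Taylor's formula and Young's inequality, the generator $\mathcal L$ of $X$ satisfies
$$\mathcal LY^4\le-4c_1Y^4+\frac cN(1+Y)(Y+N^{-1})^2\le-c_1Y^4+\frac c{N^2}.$$
Localization gives non-explosion and $\mathbb EY(t)^4\le c(e^{-c_1t}+N^{-2})$. Also $\operatorname{dist}(X,\Omega_0)\le cY$.

For $\tau\in\{1,\delta\}$ put $\Xi(t,\tau)=\min\{1,|X(t+\tau)-\varphi_\tau(X(t))|\}$. On the event $Y(t)\le1$, stop the process when its distance from the deterministic solution first reaches $1$. Until then it lies in a fixed compact set. Its martingale part has jumps $O(1/N)$ at total rate $O(N)$, so the supremum of that part has fourth moment $O(N^{-2})$. Gronwall's inequality gives
$$\mathbb E\,\Xi(t,\tau)^4\le cN^{-2}+\mathbb P(Y(t)>1).$$
Finally,
$$\operatorname{dist}(X(t+1),\Omega)\le c\big(\Xi(t,1)+Y(t)+Y(t+1)\big),$$
$$|w_k|\le c\big(\Xi(k\delta,\delta)+|X(k\delta)-x_k|+|X(k\delta+\delta)-x_{k+1}|\big).$$
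Each inequality follows from local Lipschitz continuity of the flow if all its right-hand terms are below $1$. Otherwise it follows from boundedness of $\Omega_0$. Times below $1$ are absorbed in the exponential term, and (1) gives the bound on $\tilde v_k$. ∎

It is therefore enough to estimate $e_k=x_k-\hat x_k$. The predicted error $e^-_{k+1}=x_{k+1}-\hat x_{k+1}^-$ satisfies
$$e_{k+1}^-=F_ke_k+d_k+w_k,\qquad d_k=f(x_k)-f(z_k)-F_k(x_k-z_k). \tag{9}$$

### Step 3: Energy inequality

Both $|x_k-z_k|$ and $|\hat x_k-z_k|$ are at most $|e_k|$. Lemma 1 then gives
$$|d_k|\lesssim1,\qquad |Q_k|\lesssim\delta(1+|e_k|). \tag{10}$$

For $M\succeq0$ define the *cost*
$$[u]_M=\sup_\lambda\,(2\lambda^Tu-\lambda^TM\lambda).$$
It equals $u^TM^{\dagger}u$ on the range of $M$ and is infinite elsewhere. Its square root obeys the triangle inequality, and $|u|^2\le|M|\,[u]_M$ when the cost is finite. The definition also gives
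$$[Fu+g]_{FPF^T+Q}\le[u]_P+[g]_Q,\qquad \Big[\int_0^\delta\Phi(\delta,t)Vm(t)\,dt\Big]_{Q_k}\le\int_0^\delta\sum_j\frac{m_j(t)^2}{a_j(z(t))}\,dt, \tag{11}$$
with $0/0=0$.

Since $Q_k$ may be singular, the error itself may have infinite cost. We subtract an auxiliary vector $\eta_k$, used only in the proof, and study
$$W_k=[e_k-\eta_k]_{P_k}.$$

**Lemma 3.** *Suppose that, for some $\vartheta\in(0,1]$,*
$$e_{k+1}^--\eta_{k+1}=(1-\vartheta)F_k(e_k-\eta_k)+g_k. \tag{12}$$
*Then*
$$W_{k+1}+[Ce_{k+1}+\tilde v_{k+1}]_R\le(1-\vartheta)W_k+[g_k]_{Q_k}+[C\eta_{k+1}+\tilde v_{k+1}]_R, \tag{13}$$
*where the term in $W_k$ is absent if $\vartheta=1$.*

*Proof.* Let $\mathcal J(x)=[x-\hat x_{k+1}^-]_{P_{k+1}^-}+[y_{k+1}-Cx]_R$. Completing the square on $\hat x^-_{k+1}+\operatorname{range}P^-_{k+1}$ gives
$$\mathcal J(x)=[x-\hat x_{k+1}]_{P_{k+1}}+\mathcal J(\hat x_{k+1}).$$
Moreover, $\mathcal J(\hat x_{k+1})\ge[Ce_{k+1}+\tilde v_{k+1}]_R$. Take $x=x_{k+1}-\eta_{k+1}$ and bound $\mathcal J(x)$ by (11) and (12). ∎

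Put $H(t)=\min(t,t^2)$ and $H_k=H(|e_k|)$. The next lemma is where the growth of the CLE covariance helps.

**Lemma 4.** *One can write $F_ke_k=g_k^0+\rho_k$ with $[g_k^0]_{Q_k}\lesssim H_k/\delta$ and $|\rho_k|\lesssim\min(1,|e_k|)$.*

*Proof.* If $|e_k|\le1$, take $g_k^0=0$. Otherwise write
$$F_ke_k=F_kx_k-F_k(\hat x_k-z_k)-F_kz_k.$$
The first term is bounded. By the last term of (2), the second has cost $O(|e_k|/\delta)$. For the third, (5) gives
$$F_kz_k=\frac1\delta\int_0^\delta\Phi(\delta,t)\Phi(t,0)z_k\,dt=\frac1\delta\int_0^\delta\Phi(\delta,t)\sum_{i\ \rm free}z_i(t)I_i\,dt+O(1).$$
Apply (11) with the degradation reactions. The last integral term has cost at most
$$\delta^{-2}\int_0^\delta\sum_{i\ \rm free} \frac{z_i(t)}{\mu_i}\,dt\lesssim\frac{|e_k|}{\delta}.\qquad∎$$

### Step 4: Closing the loop

**Lemma 5.** *Let $A\ge1$, $\alpha\in(0,1]$ and $0<\theta\le1/(10A^4)$. Suppose that nonnegative sequences satisfy, for $k\ge1$,*
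$$|e_k|^2\le A\pi_kU_k, \tag{14}$$
$$\pi_{k+1}\le(1-\alpha)\pi_k+A\alpha(1+|e_k|), \tag{15}$$
$$U_{k+1}\le(1-\theta\alpha)U_k+A\theta^2\alpha H_k+\sigma_k. \tag{16}$$
*Then $Z_k=U_k+4A\theta^2(\pi_k-2A)_+$ satisfies*
$$Z_{k+1}\le(1-\theta\alpha/2)Z_k+\sigma_k,\qquad |e_k|^2\le c(Z_k+Z_k^2).$$

*Proof.* Put $\pi_k^+=(\pi_k-2A)_+$. By (14), $A|e_k|\le\pi_k/2+A^3U_k/2$. Then (15) gives
$$\pi_{k+1}^+\le(1-\alpha/2)\pi_k^++\alpha A^3U_k/2 .$$
Also $|e_k|^2\le2A^2U_k+A\pi_k^+U_k$, which proves the second claim. Since $t\mapsto\min(t,\sqrt t)$ is increasing and subadditive,
$$H_k\le2A^2U_k+\sqrt{A\pi_k^+U_k}\le3A^2U_k+\pi_k^+ .$$
Substituting in (16),
$$Z_{k+1}\le(1-\theta\alpha+5A^4\theta^2\alpha)U_k+4A\theta^2(1-\alpha/4)\pi_k^++\sigma_k .$$
The choice of $\theta$ finishes the proof. ∎

Suppose in addition that
$$U_1+\pi_1\le c\,(1+|\hat x_0|+|P_0|+|\tilde v_1|^2),\qquad \sigma_k\le c\,(|w_k|^2+|\tilde v_{k+1}|^2). \tag{17}$$
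Lemma 2 and Minkowski's inequality then give, for some $\gamma<1$,
$$(\mathbb EZ_k^2)^{1/2}\le c\gamma^k(1+|\hat x_0|+|P_0|)+c/N,$$
and (3) follows. If a constant is added to the bound on $\sigma_k$, the same argument gives exponential boundedness.

In both applications we choose a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and put $\pi_k=1+\pi(P_k)$, where
$$\pi(P)=\max_{[u]_P\le1}\|u\|^2=\max_{\|\lambda\|_*\le1}\lambda^TP\lambda .$$
This function is monotone, subadditive and comparable to $|P|$. Since $P_{k+1}\preceq P_{k+1}^-$, (10) gives
$$\pi(P_{k+1})\le\pi(F_kP_kF_k^T)+c\delta(1+|e_k|). \tag{18}$$
In particular, $\pi_1$ satisfies the bound in (17).

### Step 5: Proof of Theorem 2

Here constants may depend on $\delta$ and $R$. In the contracting norm, $\|F_k\|\le e^{-\kappa\delta}=:1-2\alpha$. Hence (18) gives (15).

Take $\vartheta=1$ for $k=0$ and $\vartheta=\theta\alpha$ for $k\ge1$, with $\theta\le1$ to be chosen. Define $\eta_0=0$ and
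$$\eta_{k+1}=(1-\vartheta)F_k\eta_k+d_k+w_k+\vartheta\rho_k .$$
By (9) and Lemma 4, (12) holds with $g_k=\vartheta g_k^0$. Lemma 3 and convexity give
$$W_{k+1}\le(1-\vartheta)W_k+c\big(\vartheta^2H_k+\|\eta_{k+1}\|^2+|\tilde v_{k+1}|^2\big),$$
$$\|\eta_{k+1}\|^2\le(1-2\alpha)\|\eta_k\|^2+c\big(\vartheta^2H_k+|d_k|^2+|w_k|^2\big).$$
Choose $M\ge1$ with $(M+c)(1-2\alpha)\le M(1-\alpha)$, and put $U_k=W_k+M\|\eta_k\|^2$. Then (14)–(16) hold, with $A$ independent of $\theta$ and
$$\sigma_k=c(|d_k|^2+|w_k|^2+|\tilde v_{k+1}|^2).$$
The step $k=0$ gives the bound on $U_1$ in (17), because $H_0\le|e_0|$. Take $\theta=1/(10A^4)$. In general $d_k$ is bounded, and if $b$ is affine then $d_k=0$. Step 4 gives both claims. ∎

### Step 6: Proof of Theorem 1

In this step $\delta\le1$ is taken sufficiently small. Unless marked otherwise, constants are independent of $\delta$ and of $R$ with $|R|\le\bar r$.

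Let $\Pi=I-C^TC$ be the projection on the hidden species. Let $\|\cdot\|$ and $\kappa$ be the norm on $\ker C$ and the rate from Assumption 3(a). By (6), $JC^T$ is bounded. Since $\partial_t\Phi(\delta,t)=-\Phi(\delta,t)J(z(t))$,
$$\Phi(\delta,t)C^T=C^T+O(\delta). \tag{19}$$

**(i) The covariance.** Put $\|u\|_\circ=\|\Pi u\|+\epsilon|u|_\omega$ with a small fixed $\epsilon>0$. By Assumption 3(a) and (4), there is $\kappa_1\in(0,1]$ such that, along $\dot u=J(z(t))u$,
$$\frac{d}{dt}\|u\|_\circ\le-\kappa_1\big(\|u\|_\circ+|\dot u|\big)+c|Cu| .$$
Insert $|Cu(t)|\le|Cu(0)|+\int_0^\delta|\dot u|$ and integrate. The resulting coefficient of $\int_0^\delta|\dot u|$ is at most $c\delta-\kappa_1e^{-\kappa_1\delta}<0$. Thus
$$\|F_ku\|_\circ\le(1-\alpha)\|u\|_\circ+c\alpha|Cu|,\qquad \alpha:=1-e^{-\kappa_1\delta}.$$
Define $\pi$ with the norm $\|\cdot\|_\circ$. For $k\ge1$ we have $CP_kC^T\preceq R$, so $[u]_{P_k}\le1$ implies $|Cu|^2\le\bar r$. By convexity,
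$$\pi(F_kP_kF_k^T)\le(1-\alpha)\pi(P_k)+c\alpha.$$
With (18), this gives (15) with $A$ independent of $\delta$.

**(ii) The linearization error.** Fix $k$. Write $\bar x(t)=\varphi_t(x_k)\in\Omega_0$, $J=J(z(t))$, and
$$\beta(t)=b(\bar x)-b(z)-J(\bar x-z),\qquad\text{so that}\quad d_k=\int_0^\delta\Phi(\delta,t)\beta(t)\,dt .$$
Put $\psi=\max_{t\le\delta}|C(\bar x(t)-z(t))|$ and $\Psi_k=H(\psi)$.

Since $\bar x$ and the pooled part of $z$ are bounded, $|b(\bar x)-b(z)|\lesssim|\bar x-z|\lesssim|e_k|$. The projection onto $\mathcal S$ acts separately on each free species, so $|C(x_k-z_k)|\le|Ce_k|$. Hence $\psi\le|Ce_k|+c\delta|e_k|$, and
$$\Psi_k\lesssim|Ce_k|^2+\delta H_k,\qquad \Psi_k\lesssim|e_k|. \tag{20}$$

First-order reactions contribute nothing to $\beta$. By Assumption 4, a saturating reaction has remainder
$$a_j(\bar x_s,\bar x_h)-a_j(z_s,\bar x_h)-\nabla_sa_j(z)^T(\bar x_s-z_s).$$
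This is both $O(\psi)$ and $O(1)$. A binding reaction has remainder $k_j(\bar x_i-z_i)(\bar x_l-z_l)$, and Assumption 4 forces $i$ to be measured.

Let $L=1+\max_{\Omega_0}|x|$. If a measured $z_i$ exceeds $L$, then $\psi\ge\max(1,z_i/L)$. Therefore
$$z_i\mathbf 1\{z_i>L\}\le L\Psi_k. \tag{21}$$
Put $m_j=a_j(z)\mathbf 1\{z_i>L\}$ for binding reactions and $m_j=0$ for the others. Then $\tilde\beta=\beta-Vm$ satisfies
$$|\tilde\beta|\lesssim\psi,\qquad |\tilde\beta_i|\lesssim\min(1,\psi)+z_i\mathbf 1\{z_i>L\}\quad(i\text{ measured}). \tag{22}$$

**(iii) Steps with degenerate noise.** The degradation and basal production terms of $\Gamma$ give, as in (11),
$$\Big[\int_0^\delta\Phi(\delta,t)C^Tq(t)\,dt\Big]_{Q_k}\le\int_0^\delta\sum_{i\ \rm measured}\frac{q_i^2}{\nu_i+\mu_iz_i}\,dt. \tag{23}$$
Call a measured species *low* at time $t$ if $\nu_i=0$ and $z_i(t)<s_*$. If it is not low, its denominator in (23) is at least a constant times $1+z_i$. Let $B_k=1$ if some species is low during step $k$, and $B_k=0$ otherwise.

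We have $\dot z_i\ge-cz_i$, because $J_{ii}$ is bounded and $b_i\ge0$ when $z_i=0$. A species that is low during the step therefore starts it below $2s_*$, whereas $(x_k)_i\ge4s_*$. Hence
$$B_k\lesssim|Ce_k|^2. \tag{24}$$
On every step, Assumption 3(b) bounds the denominators in (23) from below on $[\delta/2,\delta]$. That positive bound depends on $\delta$ but not on $R$.

**(iv) The auxiliary sequence.** We construct $\eta_k\in\ker C$, starting from $\eta_0=0$. Take $\vartheta=1$ for $k=0$ and $\vartheta=\delta^{3/2}$ for $k\ge1$. Define
$$\dot\zeta=\Pi(J\zeta+\tilde\beta),\quad \zeta(0)=\eta_k,\qquad q=C(J\zeta+\tilde\beta).$$
Since $\dot\zeta=J\zeta+\beta-Vm-C^Tq$,
$$F_k\eta_k+d_k=\zeta(\delta)+\int_0^\delta\Phi(\delta,t)(Vm+C^Tq)\,dt. \tag{25}$$
By (6) and (22),
$$|q_i|\lesssim(1+z_i)|\zeta|+\min(1,\psi)+z_i\mathbf 1\{z_i>L\}. \tag{26}$$
Split $q=q'+q''$, where $q''$ keeps the components that are low at the current time. Then $|q''|\lesssim1+|\zeta|$. Define
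$$p=\vartheta(\rho_k-F_k\eta_k)+\int_0^\delta\Phi(\delta,t)C^Tq''\,dt+w_k,\qquad G=\frac2\delta\int_{\delta/2}^\delta\Phi(\delta,t)C^Tdt,$$
$$g^1=\int_0^\delta\Phi(\delta,t)(Vm+C^Tq')\,dt,\qquad g^2=G(CG)^{-1}Cp,\qquad \eta_{k+1}=\zeta(\delta)+p-g^2 .$$
By (19), $CG$ is invertible and $p-g^2=\Pi p+O(\delta|p|)$. Also $C\eta_{k+1}=0$. By (9), (25) and Lemma 4, relation (12) holds with
$$g_k=\vartheta g_k^0+g^1+g^2 .$$

**(v) This sequence is bounded.** Put $\chi(t)=\Pi\bar x(t)-\zeta(t)$ and $\chi_k=\Pi x_k-\eta_k$. Then
$$\dot\chi=\Pi J\chi+\Pi\big(JC^TC\bar x+b(z)-Jz+Vm\big).$$
The bracket is bounded, by (7) and the choice of $m$. So $\|\chi(t)\|\le e^{-\kappa t}\|\chi_k\|+ct$. Next,
$$\chi_{k+1}=\chi(\delta)-\Pi(p-w_k)+O(\delta|p|).$$
By (19), $\Pi\Phi(\delta,t)C^T=O(\delta)$. Since $\rho_k$ and $w_k$ are bounded,
$$\|\chi_{k+1}\|\le(e^{-\kappa\delta}+c\vartheta+c\delta^2)\|\chi_k\|+c(\delta+\vartheta).$$
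At $k=0$ this bounds $\chi_1$. For $k\ge1$ the first factor is at most $1-\kappa\delta/2$ and the last term is $O(\delta)$. Hence $\chi_k$, $\eta_k$, $\zeta$ and $p$ are bounded uniformly in $k$ and $\delta$.

**(vi) The costs.** By (22) and boundedness of $\zeta$,
$$\frac d{dt}\|\zeta\|^2\le-2\kappa\|\zeta\|^2+c\|\zeta\|\psi\le-\kappa\|\zeta\|^2+c\Psi_k. \tag{27}$$
Combining (11), (21), (23), (26) and (27),
$$[g^1]_{Q_k}\lesssim\int_0^\delta\big(|\zeta|^2+\Psi_k\big)dt\lesssim\delta\big(\|\eta_k\|^2+\Psi_k\big).$$
By (23) and the last statement in (iii),
$$[g^2]_{Q_k}\lesssim|p|^2/\delta+c_\delta B_k .$$
Here $c_\delta$ depends on $\delta$ but not on $R$. If all measured species have basal production, then $B_k=0$ and we take $c_\delta=0$.

For $k\ge1$ we also have $[\vartheta g_k^0]_{Q_k}\lesssim\delta^2H_k$, and
$$|p|^2/\delta\lesssim\delta^2\big(H_k+\|\eta_k\|^2\big)+\delta B_k+|w_k|^2/\delta,$$
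$$\|\eta_{k+1}\|^2\le(1+\kappa\delta/2)\|\zeta(\delta)\|^2+c|p|^2/\delta .$$
Put
$$\mathcal E_k=\delta^2H_k+(\delta+c_\delta)|Ce_k|^2+|w_k|^2/\delta .$$
Using (20), (24) and (27), these bounds become
$$[g_k]_{Q_k}\le c\delta\|\eta_k\|^2+c\,\mathcal E_k,\qquad \|\eta_{k+1}\|^2\le(1-\kappa\delta/4)\|\eta_k\|^2+c\,\mathcal E_k. \tag{28}$$

**(vii) Conclusion.** With $c$ from (28), let $M=\max(1,8c/\kappa)$ and
$$U_k=W_k+M\|\eta_k\|^2+\frac{|Ce_k|^2}{2|R|}.$$
Since $|e_k|^2\le2|P_k|W_k+2|\eta_k|^2$, (14) holds. In (13) we have $C\eta_{k+1}=0$ and
$$[Ce_{k+1}+\tilde v_{k+1}]_R\ge\frac{|Ce_{k+1}|^2}{2|R|}-\frac{|\tilde v_{k+1}|^2}{|R|}.$$
Therefore (28) gives, for a constant $c'$,
$$U_{k+1}\le(1-\vartheta)W_k+M(1-\kappa\delta/8)\|\eta_k\|^2+c'\mathcal E_k+2|R^{-1}||\tilde v_{k+1}|^2 .$$
Define
$$r(\delta)=\min\Big\{\bar r,\ \frac1{4c'(\delta+c_\delta)}\Big\}.$$
If $|R|\le r(\delta)$, the term in $|Ce_k|^2$ is at most $|Ce_k|^2/(4|R|)$. For small $\delta$ we have $\vartheta\le\min(1/2,\kappa\delta/8)$, so
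$$U_{k+1}\le(1-\vartheta)U_k+c'\delta^2H_k+c'|w_k|^2/\delta+2|R^{-1}||\tilde v_{k+1}|^2 .$$

Put $\theta=\vartheta/\alpha$. Then $\theta=O(\sqrt\delta)$ and $\theta^2\alpha\ge\delta^2$. So (14)–(16) hold with $A$ independent of $\delta$, and $\theta\le1/(10A^4)$ for small $\delta$.

At $k=0$, Lemma 4, the second bound in (20) and boundedness of $p$ show that $[g_0]_{Q_0}$ is at most a $\delta$-dependent constant times $1+|e_0|$. Thus (17) holds, with constants depending on $\delta$ and $R$, and Step 4 gives (3). With basal production, $c_\delta=0$, so $r(\delta)=\bar r$ once $\delta\le1/(4c'\bar r)$. ∎

**Remark 1.** Adding $\varepsilon C^TC$ to $\Gamma$ in (2), for any fixed $\varepsilon>0$, replaces $\nu_i$ by $\nu_i+\varepsilon$ in (23). For this filter Theorem 1 holds with $r(\delta)=\bar r$, even without basal production.

**Remark 2 (other kinetics).** The restriction to types (a)–(c) can be removed by capping the linearization point. Let $z_k$ be the nearest point of $[0,L']^{n_F}\times\Delta$, for any fixed $L'$ such that this box contains $\Omega_0$. Assume (8) in place of (a)–(c). Then $z(t)$ stays in a compact set, on which Lemma 1 is immediate and every reaction obeys the estimates used for type (b). Lemma 2 used the types only through (8). Theorems 1 and 2 therefore hold for the capped filter, by the same proofs with $m=0$.

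## IV. EXAMPLES AND COUNTEREXAMPLE

A block triangular family with contracting diagonal blocks and bounded off-diagonal blocks is contracting, in a weighted sum of the block norms. We use this fact several times.

### A. Gene Expression

The model of [5] has free species $T$ (transcript) and $X_p$ (protein), both measured, and pooled species $P_o$ (polymerase) and $R_i$ (ribosome). With $k'=k_{ur}+k_{tl}$ and a constant gene concentration $G$,
$$\begin{aligned}
\dot P_o&=(k_{up}+k_{tx})(P_{tot}-P_o)-k_{bp}GP_o,\\
\dot T&=k_{tx}(P_{tot}-P_o)+k'(R_{tot}-R_i)-k_{br}TR_i-d_TT,\\
\dot R_i&=k'(R_{tot}-R_i)-k_{br}TR_i,\\
\dot X_p&=k_{tl}(R_{tot}-R_i)-d_XX_p .
\end{aligned}$$
Let all constants be arbitrary positive numbers.

The only nonlinear reaction is the binding of $T$ to $R_i$, so Assumptions 1 and 4 hold. Assumption 2 holds with $\ell^Tx=T+X_p$. The hidden block is diagonal, with entries $-(k_{up}+k_{tx}+k_{bp}G)$ and $-(k'+k_{br}T)$, which gives Assumption 3(a). Scalar comparison bounds $P_{tot}-P_o$, $T$, $R_{tot}-R_i$ and $X_p$ from below, in that order, at each positive time and uniformly in the initial state. This gives Assumption 3(b), so Theorem 1 applies.

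The network is also contracting. For the $(T,R_i)$ block use the norm $|u_T|+(1+\epsilon)|u_R|$ with $\epsilon=d_T/(2k_{br}R_{tot})$. The weighted column sums are
$$-d_T+\epsilon k_{br}R_i\le-d_T/2,\qquad -\epsilon(k'+k_{br}T)\le-\epsilon k'.$$
The other couplings are constant and triangular. By Theorem 2, Algorithm 1 is exponentially bounded for all rate constants and all $\delta$ and $R$. For comparison, [5] reports $\delta_{\max}=0.0011$ for the Euler predictor at one set of parameters.

### B. Switches and Oscillators

Consider any number of genes, each with a hidden transcript and a protein, and with first-order translation and degradation. Let each transcription rate be a saturating function of the protein levels, bounded below by a positive constant. Measure every protein that acts as a regulator.

Assumption 2 holds if $\ell$ weights the transcripts heavily enough. The hidden block is constant and triangular with negative diagonal. The lower bound on transcription gives Assumption 3(b), and Assumptions 1 and 4 are immediate. So Theorem 1 applies for every wiring and all parameters, including bistable toggle switches and oscillating repressilators.

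The same holds if each gene has a hidden two-state promoter that reversibly binds a measured protein and is transcribed in both states. The hidden block is again triangular, with a uniformly negative diagonal and bounded off-diagonal entries.

Assumption 3(b) cannot be omitted. Take one measured species with production rate $3s/(1+s)$ and degradation rate $s$. If $\hat x_0=0$ and $P_0=0$, then $Q_k=0$ and $\hat x_k=0$ for all $k$. A true state started at $2$ stays near $2$ over any fixed horizon as $N\to\infty$, so (3) fails.

### C. A False Lock

*Proof of Theorem 3.* Take a pool with total $1$ and reactions $A\to B$ and $B\to A$, with rate constants $3$ and $1$. Let $h$ be the concentration of $A$. The measured species $S$ has basal production $\Lambda$ and degradation constant $1$. Add, with rate constants $\Lambda$, either
$$A+B\to A+B+S,\qquad\text{or both}\qquad 2A\to2A+S\ \text{ and }\ B\to B+S .$$
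The total production rate of $S$ is $a(h)=\Lambda(1+h-h^2)$ in the first case and $a(h)=\Lambda(2-h+h^2)$ in the second. In the coordinates $(s,h)$,
$$b=\begin{pmatrix}a(h)-s\\1-4h\end{pmatrix},\qquad J=\begin{pmatrix}-1&a'(h)\\0&-4\end{pmatrix},\qquad \Gamma=\begin{pmatrix}a(h)+s&0\\0&1+2h\end{pmatrix}.$$
The network is contracting and satisfies Assumptions 1–3. Its equilibrium is $x^*=(s^*,1/4)$, where $s^*=a(1/4)=a(3/4)$. We look for a fixed point of the filter, under the data $y_k\equiv s^*$, in the rectangle
$$\mathcal D=[s^*-\epsilon,s^*+\epsilon]\times[5/8,3/4],\qquad 0<\epsilon<s^*.$$

Freeze $z=(s,h)\in\mathcal D$, with the corresponding $F$ and $Q$. Since $F$ has spectral radius below one, the Riccati recursion has a unique positive semidefinite fixed point $P=P(z)$ [18, Ch. 4]. Contraction and $P\preceq FPF^T+Q$ bound $P$ uniformly in $z$, $R$ and small $\delta$. Uniqueness then makes $P$ continuous in $z$. The estimates below are uniform in $z\in\mathcal D$ and $R\in(0,\bar r]$.

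Let $K=(K_s,K_h)^T$ be the gain and $\Sigma=CP^-C^T+R$. Then $PC^T=KR$ and
$$K\Sigma K^T/\delta=(FPF^T+Q-P)/\delta=JP+PJ^T+\Gamma+O(\delta).$$
Since $R\le\Sigma$, we get $|K|R\le\sqrt{\bar r\,\Sigma}\,|K|=O(\sqrt\delta)$. So $P=\operatorname{diag}(0,P_{hh})+O(\sqrt\delta)$, and
$$\frac{K\Sigma K^T}{\delta}=\begin{pmatrix}a+s&a'P_{hh}\\a'P_{hh}&1+2h-8P_{hh}\end{pmatrix}+O(\sqrt\delta).$$
The left side has zero determinant. Hence, as $\delta\to0$, $P_{hh}$ tends uniformly to the nonnegative root $\bar p$ of
$$\frac{(a'\bar p)^2}{a+s}+8\bar p=1+2h. \tag{29}$$
It follows that $K_h/K_s\to a'\bar p/(a+s)$. Since $\Sigma$ is bounded, $K_s$ is at least a constant times $\sqrt\delta$.

Put $\xi=f(z)-z$. The pair $(z,P(z))$ is a fixed point of the filter exactly when $\xi+K(s^*-f_s(z))=0$. This is equivalent to the vanishing of
$$\Theta_\delta(z)=\Big(s^*-f_s(z)+\frac{\xi_s}{K_s},\ \ \frac1\delta\Big(\xi_h-\frac{K_h}{K_s}\xi_s\Big)\Big).$$
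Uniformly on $\mathcal D$,
$$\Theta_\delta(z)\to\Big(s^*-s,\ \ 1-4h-\frac{a'\,(a-s)\,\bar p}{a+s}\Big).$$

At $(s^*,3/4)$ the second component of the limit equals $-2$. At $(s^*,5/8)$ we have $-a'(a-s^*)=3\Lambda^2/256$ in both networks. There $a+s^*$ is of order $\Lambda$, and (29) shows that $\bar p$ is of order $\Lambda^{-1/2}$. The second component therefore tends to $+\infty$ with $\Lambda$. Fix $\Lambda$ so that it is positive. Then fix $\epsilon$ so that both signs persist for $|s-s^*|\le\epsilon$.

For all small $\delta$, each component of the continuous map $\Theta_\delta$ has opposite signs on the corresponding pair of opposite sides of $\mathcal D$. By the Poincaré–Miranda theorem [19], $\Theta_\delta$ has a zero $z\in\mathcal D$.

Start the filter at $(z,P(z))$ and let $X(0)\to x^*$ as $N\to\infty$. For each fixed $k$, $X(k\delta)\to x^*$ and $y_k\to s^*$ in probability [17]. The filter is continuous in the data, so $\hat x_k\to z$ in probability. Since $|z-x^*|\ge3/8$, Fatou's lemma gives the claim. ∎

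*Proof of Corollary 1.* If $\mathcal M$ is a vertex cover, each propensity contains at most one hidden factor. So Assumption 4 holds and Theorem 1 applies.

Otherwise some edge or loop has no measured vertex. Use it as $A+B$ or $2A$ in Theorem 3, with $S\in\mathcal M$. Make every other species an independent birth–death process, and start it and its estimate at equilibrium. Take $R$ to be a multiple of the identity and $P_0$ block diagonal. Under the limiting noise-free data the filter decouples, so the false lock persists. Letting $N\to\infty$ and then $k\to\infty$ in (3) gives a contradiction. ∎

## V. CONCLUSION

For dissipative networks of first-order, saturating and finite-pool binding reactions, boundedness and accuracy of the EKF with CLE covariance have different requirements. Contraction gives boundedness at every sampling interval, but it does not prevent a false lock. Under Assumption 3, a vertex cover of the bimolecular reactant pairs gives global exponential convergence to $O(1/N)$. This holds for fast sampling with either basal production or a small $R$, and it includes multistable and oscillatory networks.

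Some questions remain. We do not know whether a small $R$ is necessary in the absence of basal production. The cover condition is necessary for a guarantee over all admissible networks, but an individual network may not need it. We have not computed sharp values of $\delta_{\max}$ and $r(\delta)$, and the results concern the integrated predictor rather than its Euler approximation.
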